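# When does slower pulling reduce the bias of the Jarzynski estimator?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the bias of the Jarzynski estimator from $N$ work measurements can depend on the pulling speed. For a force ramp, or a harmonic trap moved in one direction, the bias never exceeds that of an instantaneous jump, at any speed and for every $N$. For ordered kinetics, which include standard models of hairpin unzipping, slower pulling never increases the bias. Among kinetic schemes whose states have distinct extensions, only chains ordered by extension carry this guarantee. In general the comparison with the jump is the only constraint: any finite list of work distributions compatible with it is produced to arbitrary accuracy, at successively lower speeds, by a single system obeying detailed balance. As an application, we show that the lower tail of the work on a tethered molecule in a harmonic trap cannot decay more slowly than a Gaussian.

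---

Irreversible pulling experiments give access to a free-energy difference $\Delta F$ through the Jarzynski equality (JE), $\langle e^{-W}\rangle=e^{-\Delta F}$ [1]. Here $W$ is the work and $k_BT=1$. From $N$ independent pulls one forms

$$\Delta F_N=-\log\frac1N\sum_{i=1}^N e^{-W_i},\qquad B_N=\Delta F_N-\Delta F. \tag{1}$$

The bias $\langle B_N\rangle\ge0$ is governed by rare trajectories of low work.

For a given work distribution (WD), the dependence on $N$ has been studied through expansions [2,3], the Random Energy Model [4,5] and sample-size thresholds [6]. Palassini and Ritort [4] computed $\langle B_N\rangle$ for lower tails of the form $\exp(-|W-W_c|^\delta/\Omega^\delta)$ and tested the result on DNA hairpins. The dissipation grew with the pulling speed. When it was strong, the bias correction depended on an exponent $\delta$ that the data did not fix.

The obvious remedy is to pull more slowly. But reduced hysteresis says little about an unobserved tail, so it is not clear that the remedy works. Studies of the role of speed treat particular models or slow driving [7,8], or bound the error of sufficiently long protocols [9]. We know of none that orders the biases at two finite speeds for general, non-Gaussian WDs.

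This Letter settles which such comparisons hold. We first prove a ceiling valid for general dynamics. We then prove monotonicity in the speed for ordered kinetics and identify the kinetic schemes that guarantee it. Finally we show that nothing beyond the ceiling holds in general. The longer proofs are in the Supplement.

We consider a system with states $y$ and energy

$$H_s(y)=H_0(y)-s\,x(y), \tag{2}$$

where $s$ increases from 0 to 1. For a force ramp, $x$ is the extension times the range of force. For a trap of stiffness $\kappa$ displaced by $L$, $x=\kappa Lq$ with $q$ the bead position. In this case we omit a term $\kappa L^2s^2/2$, which shifts $W$ and $\Delta F$ equally. Equation (2) also covers linear interpolation between two Hamiltonians, as in annealed importance sampling [10].

We use $s$ as the clock. The system starts in the equilibrium law $\pi_0$, and $\pi_s=\pi_0e^{sx}/Z_s$ with $Z_s=\pi_0[e^{sx}]$ and $Z_1<\infty$. The work up to $s$ is $w_s=-\int_0^s x(y_r)\,dr$, so $W=w_1$ and $\Delta F=-\log Z_1$. We describe a WD by its *weight* $X=e^{-(W-\Delta F)}$, which has mean one.

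For positive variables of mean one, write $X\preceq Y$ if $\langle\Phi(X)\rangle\le\langle\Phi(Y)\rangle$ for every convex $\Phi$ on $(0,\infty)$. This is the convex order. It is equivalent to $\langle(X-K)_+\rangle\le\langle(Y-K)_+\rangle$ for all $K>0$ [11], and it has been used to compare Monte Carlo estimators in Refs. [12]. If $X\preceq Y$, none of the following is larger for $X$ than for $Y$ (Sec. 1):

- the bias $\langle B_N\rangle$, for every $N$;
- the bias for the reverse protocol, for every $N$, when the Crooks theorem [13] applies;
- the asymptotic variance of the acceptance ratio estimator [14];
- the moments $\langle X^z\rangle$ with $z\ge1$, which control the lower tail of the WD.

*A universal ceiling –* Here we assume only the Hummer–Szabo identity [15]: for every $s$ and every function $g\ge0$,

$$\langle e^{-w_s}g(x(y_s))\rangle=\pi_0[e^{sx}g(x)]. \tag{3}$$

It holds for Hamiltonian dynamics and for Markov dynamics that preserve $\pi_s$ at fixed $s$, with or without inertia or detailed balance. An instantaneous jump, which is the setting of free-energy perturbation [16], has weight $X_\star=e^{x}/Z_1$ with $x$ drawn from $\pi_0$.

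**Result 1.** *For any dynamics satisfying Eq. (3) and any nondecreasing schedule of $s$, we have $X\preceq X_\star$.*

To prove this, fix a real $c$ and set $x_s=x(y_s)$ and $Q_s=e^{-w_s-cs}$. Then $Q_0=1$ and $dQ_s/ds=(x_s-c)Q_s$ for almost every $s$. Along each trajectory,

$$(Q_1-1)_+=\int_0^1\mathbf 1_{Q_s>1}\,(x_s-c)\,Q_s\,ds\le\int_0^1(x_s-c)_+\,Q_s\,ds .$$

Averaging and using Eq. (3) gives

$$\langle(Q_1-1)_+\rangle\le\int_0^1\pi_0\big[(x-c)_+e^{s(x-c)}\big]ds=\pi_0\big[(e^{x-c}-1)_+\big].$$

Multiplying by $K=e^c/Z_1$ yields $\langle(X-K)_+\rangle\le\langle(X_\star-K)_+\rangle$ for every $K>0$. ∎

The case $N=1$ says that the mean work is at most that of the jump, which can also be derived from the Bochkov–Kuzovlev inequality [17]. Result 1 constrains the entire WD, using equilibrium information alone.

In particular it restricts the exponent $\delta$. Consider a tethered molecule in an ideal harmonic trap, so that the free energy $F(\ell)$ at trap position $\ell$ is bounded below. Put $\sigma^2=\kappa L^2$ and $C=F(0)-\inf F$. With the omitted term restored to $W$, we find (Sec. 1)

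$$\mathrm{Prob}(W\le-w)\le\exp\Big[C-\frac{(w+\sigma^2/2)^2}{2\sigma^2}\Big],\qquad w\ge\frac{\sigma^2}{2}. \tag{4}$$

Hence an asymptotic tail of the form used in Ref. [4] must have $\delta\ge2$, whatever the molecule and the speed. That work fitted $\delta=1.5$ at strong dissipation and inferred from the Crooks theorem that $\delta$ must grow further out in the tail. Equation (4) proves that it must, although it does not locate the crossover.

*Ordered kinetics –* We now compare two finite speeds. Let the dynamics be a jump process on a finite set, and let $k_s(y,y')$ be the physical rate divided by the speed $\dot s$. We assume that these rates are bounded, piecewise continuous in $s$, and in detailed balance with $\pi_s$.

We call the kinetics *ordered* if the states carry a partial order such that:

1. $x$ is nondecreasing;
2. every jump joins two comparable states;
3. two copies started from $y\le y'$ can be coupled so as to remain ordered, whether $s$ is run up or down and at any speed.

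**Result 2.** *Let $k$ and $\tilde k$ be ordered kinetics for the same energy and the same partial order, with weights $X$ and $\tilde X$. If $\tilde k_s(y,y')\ge k_s(y,y')$ for all $s$ and all $y\ne y'$, then $\tilde X\preceq X$. In particular, reducing the speed along any part of the ramp cannot increase $\langle B_N\rangle$, for any $N$.*

The proof (Sec. 2) writes the effect of one extra jump as a product of two differences. One concerns the work already done and the other the work still to come. The order forces them to have the same sign.

A nearest-neighbor chain along which $x$ is monotone is ordered for arbitrary rates, since two independent copies cannot cross without meeting. This includes two-state and zipper models with any force dependence of the rates.

More generally, suppose that integer coordinates move one at a time by $\pm1$ and that $x$ is nondecreasing in each. Suppose also that raising one coordinate never lowers the upward rates, nor raises the downward rates, of the others. Then the basic coupling of attractive systems [18] preserves the coordinatewise order. Glauber dynamics of a ferromagnet in a field ramp is one example. Another is a hairpin with $n$ open base pairs, attached through handles to a bead at a lattice position $q$:

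$$H=G(n)+U(q-nd)+\tfrac{\kappa}{2}(q-sL)^2 .$$

Here $G$ is arbitrary, the handle energy $U$ is convex, $d>0$, and the rates are of heat-bath or Metropolis form.

The convex order survives limits in distribution that preserve the mean. Result 2 therefore passes to continuum limits of these models in which the JE holds. In such a limit, if the tails at both speeds have the form of Ref. [4], slowing down cannot decrease $\delta$, nor increase $\Omega$ at equal $\delta$ (Sec. 1).

The closest earlier results concern a fixed Hamiltonian. Peres and Winkler showed that extra updates do not delay the mixing of a monotone spin system started from its top state [19], and Fill and Kahn extended this by comparison inequalities [20]. Supermodularity arguments show that speeding up a stationary monotone chain makes its time averages less variable [21]. Our proof builds on the latter idea. The new step is to use the Crooks identity to recover the required symmetry in a driven system.

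*Kinetic traps –* By a *kinetic scheme* we mean a finite connected graph of states with prescribed, pairwise distinct extensions. The energies and rates are left free.

**Result 3.** *Every kinetic scheme falls into exactly one of two cases.*

*(a) It is a chain along which the extension is monotone. Then slower pulling never increases the bias, for any energies, rates and $N$, in either direction.*

*(b) For every $N$ and $R>0$, there are energies, heat-bath rates with constant positive prefactors on the edges, and a stretching or releasing force ramp with the following property. The bias at some constant speed is more than $R$ times the bias at a higher constant speed.*

In case (b), some state has two neighbors on the same side of it in extension. The nearer one can act as a trap, which fast pulls bypass and slow pulls fall into (Sec. 3).

Results 2 and 3 suggest an experimental test that requires neither $\Delta F$ nor the reverse protocol. If $\langle\Delta F_N\rangle$ increases upon slowing down, for even one $N$, no ordered model describes the molecule. The same conclusion follows from an increase of $\langle(K-e^{-W})_+\rangle$ for one $K$. This is the mean of a bounded variable, so estimating it needs no rare trajectories.

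*No further constraint –* Slower driving is known to be able to cost more work in some systems [22]. One might still expect the WDs of a single system at different speeds to be related in some way. The next result shows that they need not be.

**Result 4.** *Fix an equilibrium law of $x$ with finite support, and any $Y_1,\dots,Y_m\preceq X_\star$. There is a sequence of finite irreducible jump processes, all obeying detailed balance and having this equilibrium law of $x$, with the following property. Each has constant speeds $v_1>\dots>v_m$ such that, along the sequence, the weight at speed $v_i$ converges in distribution to $Y_i$ for every $i$. Moreover, $N\langle B_N\rangle$ converges to its value for $Y_i$ uniformly in $N$.*

Results 1 and 4 together give the exact closure of the set of $m$-tuples of WDs compatible with a given equilibrium force-extension curve. For example, take $x$ nonconstant, $Y_1=1$ and $Y_2=X_\star$. We obtain a system whose bias is below 1% of the ceiling at one speed and above 99% of it at a *lower* speed, for all $N$ at once.

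The systems constructed in Sec. 4 have many hidden states and sharply force-dependent rates. They are not proposed as models of molecules. They show that detailed balance alone implies no other constraint.

In summary, finite-speed pulling is never more biased than an instantaneous jump, and without information on the kinetics this is all that can be said. For ordered kinetics, slowing down cannot worsen the bias at any sample size, however non-Gaussian the WD. These comparisons hold at a fixed number of pulls. They do not address how to divide a fixed total time between the number of pulls and their duration.

## Supplement

### 1. Consequences of the convex order

Let $X\preceq Y$. We have $\langle B_N\rangle=\langle\phi(N^{-1}\sum_iX_i)\rangle$, where $\phi(u)=u-1-\log u$ is convex and nonnegative. Replacing the independent $X_i$ by copies of $Y$, one at a time, cannot decrease this mean.

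By the Crooks theorem, the reverse weight $X^R$ satisfies $\langle\Phi(X^R)\rangle=\langle X\Phi(1/X)\rangle$. Since $u\Phi(1/u)$ is convex whenever $\Phi$ is, the reverse weights are ordered too.

With $N$ pulls in each direction, the asymptotic variance of the acceptance ratio estimator is $N^{-1}[\langle X/(1+X)\rangle^{-1}-2]$ [14]. It is ordered because $u/(1+u)$ is concave.

The moments are ordered because $u^z$ is convex for $z\ge1$. For the tails of Ref. [4] with $\delta>1$, Laplace's method gives $\log\langle X^z\rangle\sim(\delta-1)(\Omega z/\delta)^{\delta/(\delta-1)}$ as $z\to\infty$. Hence $\delta_X\ge\delta_Y$, and $\Omega_X\le\Omega_Y$ if the exponents agree.

The statement about limits follows because, at equal means, the order is equivalent to the ordering of $\langle(K-X)_+\rangle$ for all $K$. These are means of bounded continuous functions.

For Eq. (4), the full work in the trap is $W=w_1+\sigma^2/2$, and $Z_z=\exp[z^2\sigma^2/2-F(zL)+F(0)]$. For $z\ge1$, Result 1 gives $\langle e^{-zw_1}\rangle\le Z_z$, so

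$$\langle e^{-zW}\rangle\le\exp\big[C+\sigma^2z(z-1)/2\big].$$

Markov's inequality with $z=1/2+w/\sigma^2$ gives Eq. (4).

### 2. Proof of Result 2

Both weights lie in a fixed compact subinterval of $(0,\infty)$, so it suffices to treat smooth convex $\Phi$. For $r\in[0,1]$ and a state $y$, define two random variables:

- $A^+_y=\exp\int_r^1x(y_s)\,ds$, for the process with rates $k$ started from $y$ at $s=r$;
- $A^-_y=\exp\int_0^rx(y_s)\,ds$, for the process with rates $\tilde k$ started from $y$ at $s=r$ and run *down* to $s=0$.

The function $u_r(y,\alpha)=\langle\Phi(\alpha A_y^+/Z_1)\rangle$ satisfies the backward equation

$$\partial_ru_r+x(y)\,\alpha\,\partial_\alpha u_r+\sum_{y'}k_r(y,y')\,[u_r(y',\alpha)-u_r(y,\alpha)]=0 .$$

Apply Dynkin's formula to $u_r(y_r,\alpha_r)$, where $\alpha_r=e^{-w_r}$, along the process with rates $\tilde k$. The mean is $\langle\Phi(X)\rangle$ at $r=0$ and $\langle\Phi(\tilde X)\rangle$ at $r=1$. With $c_r=\tilde k_r-k_r\ge0$, we obtain

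$$\langle\Phi(\tilde X)\rangle-\langle\Phi(X)\rangle=\int_0^1\!dr\sum_{y\ne y'}c_r(y,y')\,\big\langle\mathbf 1_{y_r=y}\,[u_r(y',\alpha_r)-u_r(y,\alpha_r)]\big\rangle. \tag{S1}$$

The path form of the Crooks identity [13] states that weighting the forward paths on $[0,r]$ by $\alpha_r/Z_r$ gives the law of the process started from $\pi_r$ at $s=r$ and run down to 0. Therefore

$$\big\langle\mathbf 1_{y_r=y}\,u_r(y',\alpha_r)\big\rangle=Z_r\,\pi_r(y)\,G_r(y,y'),$$

where

$$G_r(y,y')=\langle\Gamma(A^-_y,A^+_{y'})\rangle,\qquad\Gamma(\alpha,\beta)=\frac{\Phi(\alpha\beta/Z_1)}{\alpha},$$

and $A^-_y$ and $A^+_{y'}$ are independent. By detailed balance, $\pi_r(y)c_r(y,y')$ is symmetric. The right side of Eq. (S1) thus equals

$$-\frac12\int_0^1\!dr\,Z_r\sum_{y\ne y'}\pi_r(y)\,c_r(y,y')\,\big[G_r(y,y)+G_r(y',y')-G_r(y,y')-G_r(y',y)\big]. \tag{S2}$$

By condition 2, only comparable pairs contribute, say $y\le y'$. By conditions 1 and 3, we can couple so that $A^-_y\le A^-_{y'}$ and, independently, $A^+_y\le A^+_{y'}$. The bracket in Eq. (S2) is then the mean integral of

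$$\partial_\alpha\partial_\beta\Gamma=\frac{\beta}{Z_1^2}\,\Phi''(\alpha\beta/Z_1)\ge0$$

over the rectangle $[A^-_y,A^-_{y'}]\times[A^+_y,A^+_{y'}]$. Hence (S2) is nonpositive and $\tilde X\preceq X$.

Reducing the speed multiplies all rates at a given $s$ by a common factor at least 1. This preserves conditions 1–3 and gives the last assertion. ∎

### 3. Proof of Result 3

Suppose that every state has at most one neighbor of larger extension and at most one of smaller extension. There is then no cycle, since the top state of a cycle has two lower neighbors. The graph is a monotone chain, and Result 2 gives case (a).

Otherwise some state $\mathsf f$ has two neighbors $\mathsf t,\mathsf u$ on the same side. After an affine change of the extension, their extensions are $e_{\mathsf f}=0$, $e_{\mathsf t}=a$ and $e_{\mathsf u}=1$, with $0<a<1$. If this change reverses the sign, the ramp below is a releasing ramp.

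Fix a small $\eta>0$. Take $x(y)=Ae_y$, where $A$ is proportional to the range of force, and $H_s=Ah_s$ with

$$h_s(\mathsf f)=0,\qquad h_s(\mathsf t)=a(\eta-s),\qquad h_s(\mathsf u)=2\eta-s .$$

Choose $h_0$ on all other states so large that they lie strictly above these three for all $s\in[0,1]$. For a ramp of duration $\tau$, the rates on the edges are

$$k_s(y,y')=\frac{\tau\,\gamma_{yy'}}{1+e^{H_s(y')-H_s(y)}},$$

with symmetric prefactors $\gamma_{\mathsf{ft}}=1$, $\gamma_{\mathsf{fu}}=\eta^{-2}$, and $\gamma=\eta^3$ on every other edge.

Let $A\to\infty$ at fixed $\eta$ and $\tau$. The initial law concentrates on $\mathsf f$. The rates are bounded and converge for all but finitely many $s$. Hence the path law converges in total variation to that of a chain that jumps only downhill, at rates $\tau\gamma_{yy'}$.

For small $\eta$ we have $\Delta F/A\to2\eta-1$. Thus the bounded variable $(W-\Delta F)/A$ converges in distribution to

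$$\Theta=1-2\eta-\int_0^1e_{y_s}\,ds .$$

Here $\Theta\le1$, and $\Theta\ge0$ because every jump lowers the energy. Since $|B_N-\min_i(W_i-\Delta F)|\le\log N$, we get $\langle B_N\rangle/A\to\langle\min_{i\le N}\Theta_i\rangle$.

*Fast ramp, $\tau=\eta$.* The probability of ever using an edge other than $\mathsf{fu}$ is at most $\eta+\eta^4$. Otherwise, $\Theta$ is at most the waiting time after $s=2\eta$ for the jump $\mathsf f\to\mathsf u$, which is exponential with mean $\eta$. Hence $\langle\min_i\Theta_i\rangle\le3\eta$.

*Slow ramp, $\tau=\eta^{-2}$.* The chain enters $\mathsf t$ during $\eta<s<2\eta$, except with probability $e^{-1/\eta}$. Returning to $\mathsf f$ is then uphill, and any other exit has probability at most $\eta$. If the chain stays in $\mathsf t$, then $\Theta\ge1-a-2\eta$. Hence

$$\langle\min_i\Theta_i\rangle\ge\big[1-N(\eta+e^{-1/\eta})\big](1-a-2\eta).$$

Choosing $\eta$ small and then $A$ large gives case (b). ∎

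### 4. Proof of Result 4

**4.1 One target distribution.** We may assume that each $Y_i$ takes finitely many values. Indeed, its conditional means on finer and finer finite partitions are still $\preceq X_\star$ and converge to $Y_i$.

Strassen's theorem [23] states that if $Y\preceq X$, the two variables can be coupled so that $\langle X\mid Y\rangle=Y$. It provides labels $\xi_i$, distributed as $Y_i$, with $\pi_0[X_\star\mid\xi_i]=\xi_i$. Take the labels conditionally independent given $x$. We call $y=(x,\xi_1,\dots,\xi_m)$ the *core*. Its equilibrium law is $\pi_s\propto\pi_0e^{sx}$.

Fix $i$ and an integer $n$, and put $s_j=j/n$. Consider the ideal process that redraws the core from $\pi_{s_j}(\,\cdot\mid\xi_i)$ at each $s_j$, $1\le j<n$, and is otherwise frozen. The label $\xi_i$ is conserved. Given $\xi_i$, the values of $x$ on the $n$ intervals are independent and bounded. As $n\to\infty$, in probability,

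$$-W\to\int_0^1\pi_s[x\mid\xi_i]\,ds=\log\pi_0[e^x\mid\xi_i]=\log(Z_1\xi_i).$$

So the weight converges in distribution to $Y_i$. It remains to build one system that performs the $i$th ideal process at speed $v_i$.

**4.2 Redraws that can be undone.** For each pair $(i,j)$, attach a register holding one spare copy of the core for each value $\xi$ of $\xi_i$. The copies are independent, and the copy for $\xi$ has equilibrium law $\pi_{s_j}(\,\cdot\mid\xi_i=\xi)$. Registers are not coupled to the force, so the equilibrium law of $x$ is unchanged.

Let $T_{ij}$ exchange the core with the spare copy in register $(i,j)$ that has the same value of $\xi_i$. This map is an involution and conserves the total energy at $s=s_j$. Applied to an unused register, it performs exactly the redraw of Sec. 4.1.

At $s_j$ we schedule $m$ *levels* in succession. Level 1 applies $T_{1j}$. Level $l\ge2$ applies $T_{l-1,j}$ and then $T_{lj}$. If exactly the levels $1,\dots,i$ are executed, all maps cancel in pairs except $T_{ij}$.

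**4.3 Involutions from two-state relaxations.** We implement each scheduled involution $T$ by a memory-assisted swap, an idea due to Czartowski, de Oliveira Junior and Korzekwa [24]. We include the short proof.

For each use of an involution, attach a new counter with $M$ states of equal energy. Until it is used, the counter is uniform and independent of everything else. Choose one representative $p$ from each two-element orbit $\{p,Tp\}$ of the rest of the system.

Go through the pairs $(a,b)\in\{1,\dots,M\}^2$ in lexicographic order. At step $(a,b)$, *relax* all the disjoint pairs of states $\{(p,a),(Tp,b)\}$. That is, a state in such a pair is replaced by either member with probability $1/2$. The two members have equal energy at $s_j$.

After step $(a,b)$, the state $(p,a)$ next takes part in step $(a,b+1)$, while $(Tp,b)$ next takes part in step $(a+1,b)$. The successive steps in which the system takes part therefore follow a fair coin-tossing walk on the grid.

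Starting from $(p,a)$, the system ends at $p$ only if the walk makes $M$ moves in the second index before $M-a+1$ moves in the first. This requires at least $M$ heads in $2M-a$ tosses. By Hoeffding's inequality, its probability is at most $e^{-a^2/4M}$. Averaging over the uniform $a$ gives at most $\sqrt{\pi/M}$.

The same bound holds starting from $Tp$, by symmetry. Fixed points of $T$ do not move. Thus $T$ is implemented with error probability at most $\sqrt{\pi/M}$.

**4.4 Rates and speeds.** Give each relaxation step its own interval of $s$, of length $\varepsilon$. Place these intervals consecutively just after the corresponding $s_j$, in the scheduled order. During a step of level $l$, join the paired states by the physical heat-bath rates

$$\frac{\varepsilon^{2l-2}}{1+e^{H_s(y')-H_s(y)}},$$

and set all other rates to zero. These rates obey detailed balance and do not depend on the speed. Take $v_i=\varepsilon^{2i}$.

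At speed $v_i$, the number of heat-bath updates in a step of level $l$ is Poisson with mean $\varepsilon^{2(l-i)-1}$. As $\varepsilon\to0$, this mean diverges for $l\le i$ and vanishes for $l>i$. The heat-bath probabilities tend to $1/2$, and the work done inside the intervals tends to zero. In the limit, exactly the levels $1,\dots,i$ are executed.

Next let $M\to\infty$. The probability that any involution fails is at most $2mn\sqrt{\pi/M}$, so we recover the $i$th ideal process, for every $i$. Finally let $n\to\infty$, refine the partitions of Sec. 4.1, and take a diagonal sequence. Adding sufficiently small heat-bath rates between all pairs of states makes each model irreducible without changing the limits.

All the weights, and the $Y_i$, lie in the interval $[\min X_\star,\max X_\star]$. Hence $\langle B_N\rangle$ converges for each $N$, and so does the variance of $X$. On this interval $\phi(u)=(u-1)^2/2+O(|u-1|^3)$, so

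$$N\langle B_N\rangle=\tfrac12\mathrm{Var}\,X+O(N^{-1/2}),$$

with a constant that depends only on the interval. The convergence of $N\langle B_N\rangle$ is therefore uniform in $N$. ∎
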